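# A Sharp Threshold for Nonlinear Edge-based Synchronization over Signed Digraphs with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear coupling, the edge states of first-order agents converge on every signed digraph, whatever the number of leader groups. Distance and input constraints call for nonlinear edge laws, and we determine when this convergence survives. We consider smooth radial laws with positive definite Jacobian and, for laws with a barrier, solutions that stay away from it. Every leader configuration spanning at least a plane has a critical scale, which is infinite only for linear laws. Below this scale, the edge states converge exponentially on every signed digraph, to a limit determined by the leaders. Above it, some unweighted signed digraph has several stable equilibria and a stable periodic orbit. The critical scale is characterized by the existence of one convex body, independent of the graph, and we bound it explicitly on both sides. For logarithmic and reciprocal barriers with range $R$, the answer is complete: convergence holds on every signed digraph if and only if the leaders' limits lie on a line through the origin or in the closed ball of radius $R/2$ about the origin.

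## I. Introduction

A network with one leader group is expected to reach some form of agreement. With several leader groups, the followers instead enter a set determined by the leaders. When antagonistic interactions are modeled by a signed graph [3], this set is the convex hull of the leaders' states and their opposites, and the behavior is called bipartite containment [4], [5].

Containment does not say whether the followers come to rest. For scalar agents with linear coupling, Sekercioglu, Fontan, and Dimarogonas [1], [2] study this finer question through the signed edge Laplacian. They obtain exponential convergence of the edge states to a limit that is nonzero in general, and they propose the extension to constrained systems as further work.

Constraints are usually encoded by a gain that depends on the length of each edge. The gain blows up at the sensing range in connectivity maintenance [6], [7], and it decreases under saturation. The results known to us for such laws concern special graphs or weaker conclusions. Strict Lyapunov functions are available for directed spanning trees and directed cycles [7], and edge-wise funnel laws have been analyzed on undirected graphs [8]. On general digraphs, one has convergence to a set [9] or agreement in modulus [10]. With several leaders, the edges remain stretched in the limit, so the nonlinearity never fades.

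In this paper, we determine when nonlinear edge states converge on all signed digraphs. The agents are single integrators in $\mathbb R^n$, and the edge law is smooth and radial, with positive definite Jacobian. If the law has a barrier, we consider solutions that stay away from it. We make three contributions.

1. We introduce a *certificate*, a convex body of dimension at most $2n$ that depends only on the law and on the containment set. For agents in this set, it bounds the propagation of perturbations by a constant independent of the graph, even under switching and with moving leaders. With joint connectivity, it gives exponential contraction (Theorem 1).
2. We show that the certificate is also necessary. When a leader configuration spanning at least a plane is scaled up, convergence on all signed digraphs is lost exactly at the scale where certificates cease to exist. Only the critical scale itself is left undecided. For a ball of leader positions, an explicit formula gives the critical radius within a factor of $8$, for every such law and every $n\ge2$ (Theorem 2).
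3. For a family of laws that includes the logarithmic and reciprocal barriers, we compute the threshold and decide the critical case. Unless the leaders lie on a line through the origin, the necessary and sufficient condition is that their norms be at most half the sensing range (Theorem 3).

Unlike [1], [4], [5], these results allow nonlinear coupling. Unlike [6]–[8], they place no restriction on the digraph. Unlike [9], [10], they establish convergence to a point inside the containment set.

On the technical side, a certificate defines a Finsler–Lyapunov function in the sense of [14], which turns the variational dynamics into a Laplacian differential inequality [12]. Weighting a perturbation by a concave function of position parallels the uniqueness argument of Jäger and Kaul for harmonic maps [15]. The converse construction is modeled on the Kobayashi–Royden metric [16], with acyclic networks in place of holomorphic maps. Where it fails, we build an amplifier and use it to realize a prescribed vector field, in the spirit of [17] and with a difference-quotient argument from [18].

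## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. For a stacked vector $x$ and an index set $\mathcal I$, we set $|x|_{\mathcal I}=\max_{i\in\mathcal I}|x_i|$. A set $K$ is symmetric if $K=-K$.

A signed digraph is given by real weights $a_{ij}$, with $a_{ii}=0$ and signs $s_{ij}=\operatorname{sign}(a_{ij})$. Agent $i$ *listens to* agent $j$ if $a_{ij}\neq0$. The digraph is unweighted if $a_{ij}\in\{0,\pm1\}$, and digon sign-symmetric if $a_{ij}a_{ji}\ge0$.

Following [1], a *leader group* is a strongly connected component with no incoming edges, and a singleton leader group is a *root node*. The nodes of the leader groups form the set $\mathcal L$. The other nodes form the set $\mathcal F$ of followers, each of which is reachable from a leader.

We also use bounded measurable weights $a_{ij}(t)$, with a fixed partition into $\mathcal L$ and $\mathcal F$. They are *jointly connected* if there are $T,\delta>0$ such that, for every $t$, each follower is reachable from $\mathcal L$ through edges with $\int_t^{t+T}|a_{ij}|\ge\delta$. The next statement is standard. It follows from the comparison principle and the exponential consensus theorem, with all leaders merged into one node; see [11], [12].

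**Lemma 1.** Let $b_{ij}(t)\ge0$ be bounded and measurable. Let $v_i(t)\ge0$ be absolutely continuous for $i\in\mathcal F$, with

$$\dot v_i\le\sum_j b_{ij}(t)(v_j-v_i)\quad\text{a.e.},\qquad i\in\mathcal F.\tag{1}$$

Put $\bar v=\sup_{[t_0,t]}|v|_{\mathcal L}$. Then $|v(t)|_{\mathcal F}\le\max\{|v(t_0)|_{\mathcal F},\bar v\}$. If the weights are jointly connected, there are $C,c>0$ such that

$$|v(t)|_{\mathcal F}\le Ce^{-c(t-t_0)}|v(t_0)|_{\mathcal F}+\bar v.$$

The constants depend only on $T$, $\delta$, the bound on the weights, and the number of agents.

## III. Model and Problem Formulation

Consider agents $\dot x_i=u_i$ in $\mathbb R^n$, with edge states $e_{ij}=x_i-s_{ij}x_j$ and control $u_i=-\sum_j|a_{ij}|\phi(e_{ij})$. For an odd law $\phi$, the closed loop is

$$\dot x_i=\sum_{j:\,a_{ij}\ne0}|a_{ij}|\,\phi(s_{ij}x_j-x_i).\tag{2}$$

The protocol of [1] corresponds to a linear $\phi$. The following assumption holds throughout.

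**Assumption 1.** The law $\phi(e)=w(|e|)e$ is $C^\infty$ on $\{|e|<R\}$, where $0<R\le\infty$. It satisfies $w(r)>0$ and $(rw(r))'>0$ on $[0,R)$. If $R<\infty$, then $w(r)\to\infty$ as $r\to R$.

For a unit vector $u$,

$$D\phi(ru)=w(r)\big(I+\kappa(r)uu^\top\big),\qquad \kappa(r):=\frac{rw'(r)}{w(r)}>-1.\tag{3}$$

We measure the anisotropy of this Jacobian by $\mu$, and associate a length $\ell$ with the law:

$$\mu(r):=\frac{|\kappa(r)|}{2+\kappa(r)}\in[0,1),\qquad \ell:=\inf_{0<r<R}\frac{r}{2\mu(r)}.\tag{4}$$

Smoothness gives $w'(0)=0$, so $\ell>0$. We have $\ell=\infty$ exactly when $\phi$ is linear. If $R<\infty$, then $\limsup_{r\to R}\kappa(r)=\infty$, and hence $\ell\le R/2$.

Let $g$ be an even convex function. The subgradient inequality gives, along (2),

$$\frac{d}{dt}g(x_i)\le\sum_j|a_{ij}|\,w(|e_{ij}|)\big(g(x_j)-g(x_i)\big)\quad\text{a.e.}\tag{5}$$

A solution is *regular* if it exists for all $t\ge0$ and its edge lengths are bounded by some $r_0<R$. By (5) with $g=|\cdot|$, every solution is regular when $R=\infty$. When $R<\infty$, every solution with $\max_i|x_i(0)|<R/2$ is regular. We do not claim that a barrier keeps all other solutions regular on an arbitrary digraph.

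**Lemma 2.** Along a regular solution on a fixed signed digraph, the leaders converge exponentially. If their limits lie in a symmetric compact convex set $K$, then $\operatorname{dist}(x_i,K)\to0$ exponentially for every $i$.

*Proof.* Along the solution, (2) is a linear system whose nonzero weights are bounded above and away from zero. The pair $(x,-x)$ obeys an unsigned consensus equation on the double cover of the graph [13]. A leader group lifts to one or two strongly connected components without incoming edges, and each of these reaches consensus exponentially [11]. For the second claim, use (5) with $g=\operatorname{dist}(\cdot,K)$ and Lemma 1 with $t_0=t/2$. ∎

Thus containment always holds. Our problem is to decide for which sets $K$ the edge states converge on every signed digraph.

From now on, $K\ne\{0\}$ is symmetric, compact, and convex. The main case is $K=\operatorname{conv}\{\pm p_1,\dots,\pm p_m\}$, where the $p_i$ are leader values. We put $X=\operatorname{span}K$ and $d=\dim X$, and take interiors in $X$ or $X\times X$. Let $r_{\rm out}=\max_{x\in K}|x|$. If $d\ge2$, let $r_{\rm in}$ be the largest radius of a two-dimensional disc in $K$ centered at the origin.

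## IV. Convex Certificates for the Edge Dynamics

### A. Reduction to a Laplacian inequality

Let $\xi_i$ be an infinitesimal perturbation of $x_i$, and put $Y_i=(x_i,\xi_i)$. System (2) and its variational equation read

$$\dot Y_i=\sum_j|a_{ij}|\,\Phi(s_{ij}Y_j-Y_i),\qquad \Phi(a,h):=\big(\phi(a),D\phi(a)h\big).\tag{6}$$

**Definition 1.** A *certificate* for $K$ is a symmetric compact convex set $S\subset X\times X$ such that:

- **(C1)** $K\times\{0\}\subset\operatorname{int}S$;
- **(C2)** $|x|<R/2$ for all $(x,\xi)\in S$;
- **(C3)** $\langle\mathbf n,\Phi(Z-Y)\rangle\le0$ whenever $Z\in S$, $Y\in\partial S$, and $\mathbf n$ is an outer normal to $S$ at $Y$.

The *critical scale* of $K$ is

$$\rho^*:=\sup\{\rho>0:\ \rho K\text{ has a certificate}\}.\tag{7}$$

No graph appears in this definition. A certificate for $\rho K$ also serves for every smaller multiple of $K$.

**Lemma 3.** Let $S$ be a certificate for $K$, and define

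$$v(x,\xi):=\inf\{\lambda>0:(x,\xi/\lambda)\in S\},\qquad x\in K,\ \xi\in X.$$

There are positive constants $b,b',\underline\beta,\overline\beta$, depending only on $\phi$, $K$, and $S$, such that the following holds.

(i) $|\xi|/b'\le v(x,\xi)\le|\xi|/b$.

(ii) Suppose that $Y_i(t)\in K\times X$ for all agents and that the followers satisfy (6), possibly with time-varying weights. Then $v_i=v(Y_i)$ satisfies (1), with measurable weights $\underline\beta|a_{ij}|\le b_{ij}\le\overline\beta|a_{ij}|$.

*Proof.* **(i)** Choose $b$ so that $S$ contains the ball of radius $b$ about each point of $K\times\{0\}$. Choose $b'$ so that $S$ lies in the ball of radius $b'$ about the origin.

**(ii)** Let $h_S$ be the support function of $S$, and write unit vectors of $X\times X$ as $\mathbf n=(\alpha,\nu)$. Then

$$v(x,\xi)=\max_{|\mathbf n|=1}\frac{\langle\nu,\xi\rangle}{h_S(\mathbf n)-\langle\alpha,x\rangle}.\tag{8}$$

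All denominators are at least $b$, so $v$ is locally Lipschitz. Also $v(-Y)=v(Y)$.

Fix a time at which $v_i$ and $Y_i=(x,\xi)$ are differentiable and (6) holds. If $v_i=0$, then $\dot v_i=0$ and (1) holds with any nonnegative weights.

Otherwise, let $\mathbf n$ attain (8), with denominator $\Delta$. Then $\mathbf n$ is an outer normal at $(x,\xi/v_i)$, and $b\le\Delta=\langle\nu,\xi/v_i\rangle\le b'|\nu|$. The quotient in (8) with this fixed $\mathbf n$ touches $v_i$ from below, so the two have the same time derivative:

$$\Delta\,\dot v_i=v_i\langle\alpha,\dot x\rangle+\langle\nu,\dot\xi\rangle.\tag{9}$$

For a neighbor $j$, write $s_{ij}Y_j=(z,\zeta)$ and $W=D\phi(z-x)$, and set

$$\beta_{ij}:=\Delta^{-1}\max\{\langle W\nu,\eta\rangle:(z,\eta)\in S\}.$$

By the definition of $v_j$, we have $\langle W\nu,\zeta\rangle\le\Delta\beta_{ij}v_j$. Condition (C3), applied at $(x,\xi/v_i)$ with the maximizing point $(z,\eta)$, gives

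$$v_i\langle\alpha,\phi(z-x)\rangle-\langle W\nu,\xi\rangle\le-\Delta\beta_{ij}v_i.$$

Adding these two inequalities and using (9), we obtain $\dot v_i\le\sum_j|a_{ij}|\beta_{ij}(v_j-v_i)$.

By (C2), the eigenvalues of $W$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Hence

$$\underline\beta:=\lambda_-b/b'\le\beta_{ij}\le\lambda_+b'/b=:\overline\beta.$$

To obtain measurable weights, replace $\beta_{ij}$ by $\overline\beta$ when $v_j>v_i$ and by $\underline\beta$ otherwise. ∎

### B. Existence and nonexistence of certificates

**Lemma 4.** If $r_{\rm out}<\sigma<\ell$, then $S=\{(x,\xi):|x|^2+|\xi|^2\le\sigma^2\}$ is a certificate for $K$.

*Proof.* Condition (C1) is clear, and (C2) follows from $\ell\le R/2$. Let $Y=(x,\xi)$ have norm $\sigma$, and let $Z=Y+(ru,h)\in S$, where $|u|=1$ and $r\ge0$. Put $h_u=\langle u,h\rangle$ and $m_u=\langle u,\xi+h/2\rangle$. From $|Z|\le|Y|$ and the parallelogram identity,

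$$\langle Y,Z-Y\rangle\le-\tfrac12(r^2+h_u^2),\qquad m_u^2\le\big|\tfrac12(Y+Z)\big|^2\le\sigma^2-\tfrac14r^2.$$

Using (3) and then maximizing over $h_u$, we get

$$\begin{aligned}\frac{\langle Y,\Phi(Z-Y)\rangle}{w(r)}&\le-\frac{r^2}2+\kappa m_uh_u-\frac{1+\kappa}2h_u^2\\&\le-\frac{r^2}2+\frac{\kappa^2(\sigma^2-r^2/4)}{2(1+\kappa)}=\frac{4\kappa^2\sigma^2-r^2(2+\kappa)^2}{8(1+\kappa)}.\end{aligned}$$

The last expression is nonpositive because $2\sigma\mu(r)\le r$. ∎

**Lemma 5.** If $d\ge2$ and $r_{\rm in}>8\ell$, then $K$ has no certificate.

*Proof.* Choose $r$ with $4r/\mu<r_{\rm in}$, where $\mu=\mu(r)$. Let $D\subset K$ be a centered disc of radius $r_{\rm in}$, lying in a plane $P$ with orthonormal coordinates $(x_1,x_2)$. Put $k=3\mu/(4r)$. Let $g(t)=\cos kt$ for $|kt|\le\pi/2$, let $g=0$ elsewhere, and define $\psi(x)=g(x_1)g(x_2)$. The $r$-neighborhood of the support of $\psi$ lies in $D$, since $\pi/(\sqrt2k)+r<4r/\mu$.

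Suppose that $S$ is a certificate. Let $c>0$ be the largest number for which

$$T_c:=\{(x,\xi)\in D\times P:\ |\xi|\le c\psi(x)\}\subset S.$$

Then $T_c$ meets $\partial S$ at some $Y=(x,\xi)$. Let $(\alpha,\nu')$ be an outer normal there, and let $\nu$ be the projection of $\nu'$ onto $P$. By (C1), $\langle\nu,\xi\rangle>0$, so $\psi(x)>0$ and we may normalize $|\nu|=1$. Since $\xi$ maximizes $\langle\nu,\cdot\rangle$ on its fiber in $T_c$, we have $\xi=c\psi(x)\nu$.

The two vectors of $P$ with length $r$ at an angle $\pi/4$ to $\nu$ are perpendicular. One of them, say $a$, therefore satisfies $x_1a_1x_2a_2\ge0$. For $W=D\phi(a)=D\phi(-a)$, formula (3) gives $|W\nu|=\sqrt{1+\mu^2}\,\langle\nu,W\nu\rangle$. Apply (C3) to the two points

$$Z_\pm=\big(x\pm a,\ c\psi(x\pm a)W\nu/|W\nu|\big)\in T_c$$

and add the results. The terms in $\alpha$ cancel, leaving

$$\sqrt{1+\mu^2}\;\frac{\psi(x+a)+\psi(x-a)}2\le\psi(x).\tag{10}$$

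On the other hand, $g$ is even and unimodal. By the choice of $a$, the two differences $g(x_i+a_i)-g(x_i-a_i)$ have a nonnegative product. Chebyshev's sum inequality gives

$$\begin{aligned}\frac{\psi(x+a)+\psi(x-a)}2&\ge\prod_{i=1}^2\frac{g(x_i+a_i)+g(x_i-a_i)}2\\&\ge\psi(x)\cos ka_1\cos ka_2\ge\psi(x)\Big(1-\frac{9\mu^2}{32}\Big).\end{aligned}$$

This contradicts (10), since for $0<t\le1$,

$$(1+t)\Big(1-\frac{9t}{32}\Big)^2=1+\frac{t(448-495t+81t^2)}{1024}>1.\qquad∎$$

### C. Acyclic networks above the critical scale

In this subsection, $d\ge2$ and $\rho>\rho^*$. By (C2), $\rho^*r_{\rm out}\le R/2$. We can therefore fix $\rho'\in(\rho^*,\rho)$ with $\rho'r_{\rm out}<R$ and $\rho'r_{\rm out}\ne R/2$. Let $\Omega=\operatorname{int}(\rho'K)$.

A *gate* with weights $c_j>0$ maps points $z_j\in\Omega$ to the rest position $y$ of a follower listening to them:

$$\sum_jc_j\phi(z_j-y)=0.$$

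By strict monotonicity of $\phi$, there is at most one solution. It is a convex combination of the $z_j$. It exists whenever these points have diameter less than $R$, by Brouwer's theorem. By the implicit function theorem, a gate is smooth on an open domain, with

$$\frac{\partial y}{\partial z_j}=M^{-1}c_jD\phi(z_j-y),\qquad M=\sum_jc_jD\phi(z_j-y).\tag{11}$$

In particular, the gate with weights $1/w(0)$ and $\epsilon$ has the expansion

$$G_\epsilon(y,z)=y+\epsilon\phi(z-y)+O(\epsilon^2),\tag{12}$$

locally in $C^2$ on $\{|z-y|<R\}$.

A *circuit* is a finite composition of gates, applied to inputs and to constants in $\Omega$. Since $\operatorname{diam}\Omega<2R$, the gate with two equal weights returns the midpoint of any two points of $\Omega$. Consequently, for $z\in\Omega$, the *shifts*

$$x\mapsto\tfrac12(x-z),\qquad x\mapsto z+2^{-k}x\tag{13}$$

are circuits, the second as soon as $z/(1-2^{-k})\in\Omega$. Define

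$$\mathcal A:=\{DF(0):\ F\text{ is a one-input circuit with }F(0)=0\}.$$

This set contains $0$ and $I$ and is closed under products. It is convex, because a gate with weights $\theta$ and $1-\theta$ has partial derivatives $\theta I$ and $(1-\theta)I$ at $(0,0)$. By (13), the Jacobian of any one-input circuit at a point $z$ belongs to $2^{k+1}\mathcal A$, with $k$ uniform on compact subsets of $\Omega$.

**Lemma 6.** The set $\mathcal A$ is unbounded.

*Proof.* **Case 1: $\rho'r_{\rm out}<R/2$.** All gates are then defined everywhere and extend smoothly to $\overline\Omega$. Suppose that $\mathcal A$ is bounded. Fix a basis $\eta_1,\dots,\eta_d$ of $X$. Let $S_0$ be the smallest set that contains $\Omega\times\{0\}$ and the points $(0,\pm\eta_i)$ and is closed under the tangent maps of all gates. Let $S=\overline{S_0}$.

Each point of $S_0$ is the image of the $2d$ points $(0,\pm\eta_i)$ under the tangent map of a circuit with $2d$ inputs. Each partial Jacobian of that circuit at the origin belongs to $2\mathcal A$, so $S$ is compact. It is symmetric because gates are odd, and convex because it is closed under midpoints. Hence $\Omega\times\{0\}\subset\operatorname{int}S$. Condition (C2) holds because $S\subset\overline\Omega\times X$.

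By continuity, $S$ is closed under the tangent map of $G_\epsilon$. Thus (12) gives

$$Y+\epsilon\Phi(Z-Y)+O(\epsilon^2)\in S\qquad\text{for }Y,Z\in S,$$

which implies (C3). So $S$ certifies $\rho''K$ for every $\rho''<\rho'$, contradicting $\rho'>\rho^*$.

**Case 2: $\rho'r_{\rm out}>R/2$.** Choose a unit vector $u_1$ with $\pm Ru_1/2\in\Omega$, put $y=-Ru_1/2$, and fix a small $\delta>0$. For a unit vector $u_2\ne u_1$ near $u_1$ and for $r<R$ near $R$, the points

$$z_1=y+ru_1,\qquad z_2=y+ru_2,\qquad z_3=y-\delta(u_1+u_2)$$

lie in a fixed compact subset of $\Omega$. The gate with weights $c_1=c_2=1/w(r)$ and $c_3=r/\big(\delta w(\delta|u_1+u_2|)\big)$ maps them to $y$.

Let $r\to R$ along a sequence with $\kappa=\kappa(r)\to\infty$. The matrix in (11) is $M=\kappa(u_1u_1^\top+u_2u_2^\top)+O(1)$, and it preserves the plane spanned by $u_1$ and $u_2$. Therefore

$$\frac{\partial y}{\partial z_1}u_1=(1+\kappa)M^{-1}u_1\longrightarrow\xi,\qquad\langle u_1,\xi\rangle=1,\quad\langle u_2,\xi\rangle=0.$$

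Since $|\xi|\ge1/|u_1-u_2|$ can be made arbitrarily large, $\mathcal A$ is unbounded. ∎

**Lemma 7.** The set $\mathcal A$ contains every linear map of $X$.

*Proof.* There are $y\in\Omega$, a unit vector $u$, and $r<R$ with $y+ru\in\Omega$ and $w'(r)\ne0$. Otherwise, (3) and (11) would give $\mathcal A\subset\{\theta I:0\le\theta\le1\}$, contrary to Lemma 6. The same $y$ and $r$ work for an open set of unit vectors $u$.

Let $\mathcal C$ be the closure of the cone $\mathbb R_{\ge0}\mathcal A$. It is closed under sums and products and contains all partial Jacobians of gates. Consider the gate with inputs $y+ru$, $y-\delta u$, $y$, and weights $1/(rw(r))$, $1/(\delta w(\delta))$, $t/w(0)$. Its output is $y$, and its matrix in (11) is $M_0+tI$, where

$$M_0=\Big(\frac1r+\frac1\delta\Big)I+\Big(\frac{w'(r)}{w(r)}+\frac{w'(\delta)}{w(\delta)}\Big)uu^\top.$$

For small $\delta$, this is a positive multiple of $I+\beta uu^\top$, with $\beta>-1$ and $\beta\ne0$.

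By (11), both $(M_0+tI)^{-1}M_0$ and $t(M_0+tI)^{-1}$ belong to $\mathcal C$. Rescaling and letting $t\to\infty$ and $t\to0$, respectively, gives

$$I+\beta uu^\top\in\mathcal C,\qquad I-\frac{\beta}{1+\beta}uu^\top\in\mathcal C.$$

As $u$ ranges over an open set, the matrices $uu^\top$ span the symmetric matrices. Thus $\mathcal C$ contains all symmetric matrices near $I$. Taking powers, it contains all positive definite matrices.

It then contains $T\Lambda T^{-1}=(T\Lambda T^\top)(TT^\top)^{-1}$ for every invertible $T$ and positive diagonal $\Lambda$. For $i\ne j$, the matrix units $\pm E_{ij}$ are limits of triangular matrices with distinct positive eigenvalues, so they belong to $\mathcal C$. So do $\pm E_{ii}=\pm E_{ij}E_{ji}$. Hence $\mathcal C$ is the whole matrix space.

A dense convex subset of a finite-dimensional space is the whole space. So $\mathbb R_{\ge0}\mathcal A$ is the whole space, and the convex set $\mathcal A$ contains a neighborhood of $0$. Multiplying arbitrarily large elements of $\mathcal A$ on both sides by small rank-one matrices produces every rank-one matrix. Convexity completes the proof. ∎

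**Lemma 8.** There are an open set $U\subset\Omega$ and a closed ball $B\subset U$ about the origin such that every smooth map $B\to U$ is a limit of circuits in $C^1(B)$.

*Proof.* By Lemma 7, some circuit $F$ has $F(0)=0$ and $DF(0)=2I$. By Sternberg's theorem [19], a smooth local contraction with nonresonant eigenvalues, such as $F^{-1}$, is smoothly conjugate to its linear part. Thus there is a diffeomorphism $\Psi$ from a ball $\{|\xi|<\sigma\}$ onto an open set $U\subset\Omega$ with

$$\Psi(0)=0,\qquad D\Psi(0)=I,\qquad F(\Psi(\xi))=\Psi(2\xi)\quad\text{for }|\xi|<\sigma/2.$$

Fix a closed ball $B\subset U$ about the origin. Let $\mathcal P$ be the set of $g\in C^1(B,X)$ for which there are circuits $H_k$, defined on $B$, with $2^kH_k\to g$ in $C^1(B)$. The set $\mathcal P$ is closed. By (13), it contains every circuit defined on $B$, including the identity and the constants. By Lemma 7 and the midpoint gate, it is a vector space closed under left multiplication by matrices.

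If $g\in\mathcal P$ and $\max_B|g|<\sigma$, then the $k$-fold iterate of $F$ satisfies

$$F^k\circ H_k=\Psi\big(2^k\Psi^{-1}\circ H_k\big)\longrightarrow\Psi\circ g\quad\text{in }C^1(B).\tag{14}$$

It therefore suffices to show that $\mathcal P=C^1(B,X)$.

At the point $ru$ used in Lemma 7, we have $D^2\phi(ru)\ne0$. By (12) and (13), some circuit $H$ has $H(0)=0$ and $D^2H(0)\ne0$. At least one of $\Psi$ and $H\circ\Psi$, call it $\Theta$, then has $D^2\Theta(0)[\eta,\eta]\ne0$ for some $\eta$. By (14), $\Theta\circ g\in\mathcal P$ for all sufficiently small $g\in\mathcal P$.

If $f$ is a scalar component of an element of $\mathcal P$, then $f\eta\in\mathcal P$, and

$$t^{-2}\big(\Theta(tf\eta)+\Theta(-tf\eta)\big)\longrightarrow f^2\,D^2\Theta(0)[\eta,\eta]\quad\text{in }C^1(B)\text{ as }t\to0.$$

The scalar components are thus closed under squaring, so they form an algebra. This algebra contains all polynomials, which are dense in $C^1(B)$. ∎

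## V. Exponential Stability and Its Threshold

We can now state the main results. The first allows moving leaders and arbitrary switching of edges and signs.

**Theorem 1.** Suppose that $K$ has a certificate. There is a constant $C_0$, depending only on $\phi$ and $K$, with the following property.

Let $a_{ij}(t)$ be bounded measurable weights on any number of agents. Let $x$ and $y$ be two trajectories whose leaders are arbitrary measurable signals in $K$, and whose followers start in $K$ and obey (2). Then the followers remain in $K$ for all $t\ge0$, and

$$|x(t)-y(t)|_{\mathcal F}\le C_0\max\Big\{|x(0)-y(0)|_{\mathcal F},\ \sup_{[0,t]}|x-y|_{\mathcal L}\Big\}.\tag{15}$$

If the weights are jointly connected, there are $C,c>0$, independent of the two trajectories, such that

$$|x(t)-y(t)|_{\mathcal F}\le Ce^{-ct}|x(0)-y(0)|_{\mathcal F}+C_0\sup_{[0,t]}|x-y|_{\mathcal L}.\tag{16}$$

In particular, if $r_{\rm out}<\ell$, then (15) holds with $C_0=(1-r_{\rm out}^2/\ell^2)^{-1/2}$.

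*Proof.* Invariance of $K$ follows from (5) and Lemma 1. By (C2), $\operatorname{diam}K<R$, so solutions exist for all time.

Interpolate the initial states and the leader signals linearly, with parameter $\theta\in[0,1]$. The resulting solutions $x^\theta$ stay in $K$. Their followers satisfy (6) with $\xi=\partial_\theta x^\theta$. Apply Lemmas 3 and 1 and integrate over $\theta$. This gives (15) and (16), with $C_0$ equal to the ratio of the supremum and the infimum of $v(x,\xi)/|\xi|$.

For the certificate of Lemma 4, $v(x,\xi)=|\xi|/\sqrt{\sigma^2-|x|^2}$. Letting $\sigma\to\ell$ gives the last claim. ∎

**Theorem 2.** Under Assumption 1, let $K$ be a symmetric compact convex set of dimension $d\ge2$, and let $\rho^*$ be given by (7).

(i) Let $\rho<\rho^*$. On every fixed signed digraph, every regular solution of (2) with leader limits in $\rho K$ converges exponentially, together with its edge states. The limit is the unique equilibrium with those leader values.

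(ii) Let $\rho>\rho^*$. There is an unweighted, digon sign-symmetric digraph, whose leaders are root nodes in $\rho K$, on which the follower dynamics have two exponentially stable equilibria and an orbitally exponentially stable periodic solution with nonconstant edge states. If $K=\operatorname{conv}\{\pm p_1,\dots,\pm p_m\}$, the leaders can be taken to be exactly $m$ root nodes at $\rho p_1,\dots,\rho p_m$.

(iii) The critical scale satisfies

$$\frac{\ell}{r_{\rm out}}\le\rho^*\le\min\Big\{\frac{8\ell}{r_{\rm in}},\ \frac{R}{2r_{\rm out}}\Big\}.\tag{17}$$

In particular, $\rho^*=\infty$ if and only if $\phi$ is linear. For the unit ball, $\ell\le\rho^*\le8\ell$.

*Proof.* **(i)** Fix $\rho_1\in(\rho,\rho^*)$, and freeze the leaders at their limits. By Theorem 1, the time-$T$ map of the follower dynamics is a contraction of $(\rho_1K)^{\mathcal F}$ with factor $1/2$, for some $T$. Its unique fixed point $x^*$ is an equilibrium, because this map commutes with the flow.

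Let $y(t)$ be the orthogonal projection of the given follower states onto $X$. By Lemma 2, $x-y$ decays exponentially on $\mathcal F$, and $y(t)\in(\rho_1K)^{\mathcal F}$ for large $t$. Moreover, $y$ solves the frozen equations up to an exponentially decaying error. Gronwall's inequality gives, for large $t$,

$$|y(t+T)-x^*|_{\mathcal F}\le\tfrac12|y(t)-x^*|_{\mathcal F}+C'e^{-c't}.$$

Exponential convergence follows. Every equilibrium is itself a regular solution, so $x^*$ is unique.

**(ii)** We use the notation of Section IV-C. If $K$ is not given by generators, choose finitely many $p_i\in K$ with $\Omega\subset\operatorname{conv}\{\pm\rho p_i\}$. Place root nodes at the points $\rho p_i$.

*Step 1: constants.* The values $\pm\rho p_i$ are available through cooperative and antagonistic edges from the roots. Given two available values $z$ and $z'$, insert between them a chain of $k-1$ followers, each listening to its two neighbors in the chain. Take $k\ge3$ with $|z-z'|/k<R$. The equally spaced configuration is an equilibrium with a symmetric negative definite Jacobian. A cascade of such chains therefore produces any rational convex combination of the $\pm\rho p_i$ as an exponentially stable follower state. These combinations are dense in $\Omega$.

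*Step 2: the reduced dynamics.* Since $d\ge2$, there is a smooth vector field $f$ on $B$ with two hyperbolic sinks and a hyperbolic attracting periodic orbit in the interior of $B$. For small $\tau>0$, the map

$$h(x)=x+\phi^{-1}(\tau f(x))$$

takes $B$ into $U$ and satisfies $\phi(h(x)-x)=\tau f(x)$. By Lemma 8, some circuit $H$ is so close to $h$ in $C^1(B)$ that

$$\dot x=\phi(H(x)-x)\tag{18}$$

retains these three attractors. This property is open in the weights and constants of $H$. We may thus take the constants from Step 1 and the weights rational. After rescaling each gate, the weights are integers.

*Step 3: a weighted network.* Introduce one follower $x$ for the input of $H$ and one follower $y_g$ for each gate, with

$$\dot x=\phi(y_{\rm out}-x),\qquad\dot y_g=q\sum_jc_{gj}\,\phi(z_{gj}-y_g).\tag{19}$$

Here the $z_{gj}$ are the arguments of gate $g$, $y_{\rm out}$ is the output gate, and $q$ is an integer.

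For fixed $x\in B$, the gate values form an equilibrium of the second equation. Its Jacobian is block triangular with negative definite diagonal blocks, so it is Hurwitz. By Fenichel's theorem [20], such a manifold of equilibria persists for large $q$ as a locally invariant, normally attracting manifold, whose vector field converges in $C^1$ to (18). Hence (19) has the three hyperbolic attractors for large $q$. They remain hyperbolic and attracting when the constants are supplied by the chains of Step 1, since these are exponentially stable and receive no feedback from (19).

The circuit $H$ is not the identity, so its output depends on some constant. Thus every follower is reachable from a root.

*Step 4: removing the weights.* Replace every follower by as many copies as the largest edge weight. Replace an edge of weight $c$ from follower $j$ to follower $i$ by unit edges from the first $c$ copies of $j$ to every copy of $i$. Edges from roots have weight $\pm1$ and are attached to every copy. The new digraph is unweighted. It is digon sign-symmetric because all its negative edges leave root nodes.

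The subspace on which copies agree and all states lie in $X$ is invariant and carries the previous dynamics. We check stability transversally to it. Two copies have the same neighbors, so their linearized difference obeys $\dot\eta=-M(t)\eta$, with $M(t)$ symmetric and uniformly positive definite. By (3), the linearized components orthogonal to $X$ obey

$$\dot\eta_i=\sum_j|a_{ij}|\,w(|e_{ij}|)(s_{ij}\eta_j-\eta_i),$$

with $\eta=0$ at the roots. They decay exponentially by Lemma 1, applied to $|\eta_i|$. The three attractors are therefore exponentially stable in the full follower space.

Finally, every follower is reachable from a stationary root, so constant edge states would force constant agent states. The edge states on the periodic orbit are thus nonconstant.

**(iii)** The lower bound is Lemma 4. The upper bounds are Lemma 5 and (C2). ∎

**Remark 1.** For $\rho\ne\rho^*$, the existence of a certificate for $\rho K$ is equivalent to each of the following properties, required on all signed digraphs with leader limits in $\rho K$: uniqueness of the equilibrium for given leader values, absence of periodic orbits, convergence of regular solutions, and exponential convergence of regular solutions. In particular, the static property of uniqueness implies the estimates (15) and (16) for switching networks.

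For the usual connectivity barriers, the two sides of (17) coincide.

**Theorem 3.** Let

$$w(r)=k_0+\frac{k_1}{(R^2-r^2)^\gamma},\qquad k_0\ge0,\quad k_1>0,\quad0<\gamma\le2.\tag{20}$$

This includes the logarithmic barrier ($\gamma=1$) and the reciprocal barrier ($\gamma=2$). For $p_1,\dots,p_m\in\mathbb R^n$ and $K=\operatorname{conv}\{\pm p_i\}$, the following are equivalent.

(i) On every signed digraph, the edge states of every regular solution with leader limits in $K$ converge.

(ii) Either $\max_i|p_i|\le R/2$, or the points $p_i$ lie on a line through the origin.

If (ii) holds, the convergence is exponential and the limit is determined by the graph and the leader limits. If (ii) fails, the conclusion of Theorem 2(ii) holds with $m$ root nodes at $p_1,\dots,p_m$.

*Proof.* If (ii) fails, then $d\ge2$ and (17) gives $\rho^*<1$. Apply Theorem 2(ii) with $\rho=1$.

Suppose that (ii) holds. If $K=\{0\}$, Lemma 2 suffices. Otherwise, take a regular solution with edge lengths at most $r_0$, and fix $r_1\in(r_0,R)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,r_0]$ and to $0$ on $[r_1,\infty)$. Define a new law by

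$$\tilde w(0)=w(0),\qquad(\log\tilde w)'=\chi\,(\log w)'.$$

It satisfies Assumption 1 with infinite range, and the given trajectory also solves the new system. By the proof of Theorem 2(i), which does not use $d\ge2$, it suffices to find a certificate for $K$ under the new law.

If $d=1$, a large square $[-\sigma,\sigma]^2$ is a certificate, because $\Phi$ preserves the sign of each coordinate.

If $\max_i|p_i|\le R/2$, note that (20) gives $0\le\tilde\kappa\le\kappa\le4r^2/(R^2-r^2)$. Since $\tilde\kappa=0$ beyond $r_1$,

$$\tilde\ell=\inf_{r>0}\Big(\frac r2+\frac r{\tilde\kappa(r)}\Big)\ge\inf_{0<r\le r_1}\frac{R^2+r^2}{4r}=\frac{R^2+r_1^2}{4r_1}>\frac R2.$$

Lemma 4 now provides the certificate. Uniqueness of the limit follows by choosing $r_0$ to cover any two given solutions. ∎

**Remark 2.** The argument for $d=1$ applies to every law satisfying Assumption 1. Regular solutions therefore always converge for scalar agents, for laws applied coordinate by coordinate, and for digraphs with a single leader group. In contrast, by Theorem 2, two root nodes at linearly independent positions produce a finite threshold for every nonlinear radial law in our class.

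**Remark 3.** Saturation also limits the threshold. Suppose that $|\phi|\le\bar u$. For $s=r/(2\ell)<1$, definition (4) gives $\kappa(r)\ge-2s/(1+s)$. Integrating, $w(r)\ge w(0)/(1+s)^2$. Letting $r\to2\ell$ yields $\ell\le2\bar u/w(0)$. Thus, for $n\ge2$, no such law guarantees convergence on all signed digraphs for leaders in a ball of radius greater than $16\bar u/w(0)$. For example, $\phi(e)=e/\sqrt{1+|e|^2}$ has $\ell=\sqrt2$.

## VI. Analytical Example

The digraphs constructed in Theorem 2(ii) may be large. We show that periodic solutions already occur with three followers.

Take $n=2$ and the logarithmic barrier $\phi(e)=e/(1-|e|^2)$. In terms of the force $F=\phi(e)$,

$$D\phi(e)=wI+2FF^\top,\qquad w=\tfrac12\big(1+\sqrt{1+4|F|^2}\big).$$

For $\lambda\ge0$ and $\epsilon>0$, consider the balanced forces

$$F_1=\lambda(1,0),\qquad F_2=\lambda(-1,\epsilon),\qquad F_3=\lambda(0,-\epsilon).$$

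Let $Q$ be the rotation by $2\pi/3$. Put $x_1=(Q-I)^{-1}\phi^{-1}(F_1)$ and $x_j=Q^{j-1}x_1$. Follower $j$ listens cooperatively to follower $j+1$ modulo $3$, and to two roots at $Q^{j-1}\big(x_1+\phi^{-1}(F_k)\big)$, $k=2,3$. This configuration is an equilibrium.

Let $W=D\phi(\phi^{-1}(F_1))$ and $M=\sum_kD\phi(\phi^{-1}(F_k))$. By rotational symmetry, the Jacobian splits into the blocks $J_\omega=-M+\omega WQ$, with $\omega^3=1$. Their determinants are $\det M-\omega\tau+\omega^2\det W$, where

$$\tau=-\tfrac12(M_{22}W_{11}+M_{11}W_{22})+\tfrac{\sqrt3}2M_{12}(W_{11}-W_{22})<0.$$

The determinant is positive for $\omega=1$. For $\omega\ne1$, it could vanish only if $\det M=\det W$, whereas $\det M>\det W$. So the Jacobian is never singular.

At $\lambda=0$, each $J_\omega=-3I+\omega Q$ is Hurwitz. As $\lambda\to\infty$, the characteristic polynomial of $J_\omega/(2\lambda^2)$ tends to

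$$s^2+(2+2\epsilon^2)s+3\epsilon^2+\omega\Big(\frac s2+\epsilon^2+\frac{\sqrt3}2\epsilon\Big).$$

For $\omega=e^{2\pi\mathrm i/3}$, it has the root $-\sqrt3\,\epsilon\omega/(4+\omega)+O(\epsilon^2)$, whose real part is $\sqrt3\,\epsilon/13+O(\epsilon^2)$. For small fixed $\epsilon$, the equilibrium is therefore unstable when $\lambda$ is large.

The Jacobian is analytic in $\lambda$, so imaginary eigenvalues occur only at isolated parameter values. At one of these values, the number of unstable eigenvalues changes. Since the Jacobian is nonsingular, the degree-theoretic Hopf theorem [21] gives nonconstant periodic solutions for some parameters near that value. We make no claim about their stability.

## VII. Conclusion

We determined when edge-state convergence on arbitrary signed digraphs with multiple leaders extends from linear to smooth, monotone, radial laws. Apart from one critical scale, convergence of regular solutions on all digraphs is equivalent to the existence of a convex certificate. The same certificate gives perturbation bounds independent of the network size, and contraction under jointly connected switching. For logarithmic and reciprocal barriers, the threshold is exactly half the sensing range, with the critical case included. For general laws, it remains open to compute $\rho^*$ in closed form and to decide the case $\rho=\rho^*$. It also remains to identify the individual digraphs that converge above the threshold.
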